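\documentclass[a4paper,12pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\def\Re{{\rm Re}\,}
\def\Im{{\rm Im}\,}
\def\Tr{{\rm Tr}}
\def\diag{{\rm diag}}
\def\dist{{\rm dist}}
\def\rT{{\rm T}}
\def\rd{{\rm d}}
\def\re{{\rm e}}
\def\mR{{\mathbb R}}
\def\bJ{{\bf J}}
\def\cE{{\mathcal E}}
\def\EK{{\mathcal E}_{\rm K}}
\def\cB{{\mathcal B}}
\def\cC{{\mathcal C}}
\def\cG{{\mathcal G}}
\def\cN{{\mathcal N}}
\def\cR{{\mathcal R}}
\def\cW{{\mathcal W}}
\def\cY{{\mathcal Y}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\eps{\epsilon}

\title{\Large\bf Coherent Filtering versus Measurement with Quantum Memory\\ for Linear Quantum Plants: A Sharp Logarithmic Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\onecolumn
\begin{document}
\maketitle

\begin{abstract}
This paper quantifies the accuracy which is lost when the estimate of a stable, physically realizable linear quantum plant has to be delivered in real time as a classical record rather than by a coherent quantum filter. The plant output is assumed to have a nonsingular spectral density, the filter output enters the mean square criterion with a scalar weight, and the number of filter noise channels is free. The measurement may be adaptive, non-Gaussian and assisted by unlimited quantum memory. For plants which are not entangled with their past output, the worst-case ratio of the two optimal errors lies between $1+\frac1\pi\ln\kappa$ and $4+\frac1\pi\ln\kappa$, where $\kappa$ is a condition number of the Kalman error dynamics. Without this restriction, it equals $\frac2\pi\rho\ln\kappa+O(1+\rho)$, where $\rho$ is a steering parameter. The proof uses an explicit integral which gives the optimal error of coherent filters, linear or not, within the factor $\max(3,2+\rho)$. For a family of one-mode plants, this error grows as $\ln\kappa$. The best error grows as $\kappa^{1/(2q-1)}$ for linear filters of a fixed even order $q$, and as $\kappa^{1/3}$ for adaptive detection without quantum memory.
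\end{abstract}

\section{Introduction}

The field emitted by an open quantum system carries information about its internal variables. An observer can either store this information in another quantum system or convert it into numbers. In the second case, the estimates issued at different moments of time coexist in one classical record and must therefore commute. The least squares estimates, as a rule, do not commute, and an additional error has to be accepted. Avoiding this error is the main reason for using coherent, rather than measurement-based, filters.

The coherent quantum filtering (CQF) problem for physically realizable (PR) linear plants was posed by Vladimirov and Petersen \cite{VP}, who derived stationarity equations for filters of a given order. Such equations do not reveal how small the optimal error is or how it compares with that of the best measurement. Subsequent work showed that the Kalman estimator for a noncommutative output is PR only under restrictive conditions \cite{AMPJM}. It can be made PR by adding quantum noise \cite{JNP,VA}, but the resulting filters are suboptimal and can lose to heterodyne detection \cite{VA}. Linear quantum processing before detection was studied in \cite{RPH}, and first-order sufficiency of linear observers among nonlinear ones in \cite{V}. For a \emph{classical} parameter or waveform, the incompatibility of optimal measurements is known to be a mild effect: the Holevo bound \cite{H} exceeds the quantum Cram\'er--Rao bound by at most a factor of two \cite{CSDV,TAD,GGHHC}.

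The present paper shows that no such constant exists for the real-time estimation of a quantum plant, even when the plant is not entangled with the field it has emitted. The worst-case advantage of coherent filtering over measurement with quantum memory is instead logarithmic in the spread of time scales. Theorem~\ref{thm:log} gives this law with its exact coefficient and with no dependence on dimensions. It rests on Theorem~\ref{thm:value}, which estimates both optimal errors from above and below through one classical Riccati equation and one integral. Theorem~\ref{thm:order} exhibits one-mode plants for which every additional filter mode gains an unbounded factor. Throughout, the plant is stable with a nonsingular output spectrum, the weight $G$ of \cite{VP} is a scalar matrix, and the filter may use any number of noise channels.

Several ingredients are adapted from earlier work. These are Holevo's trace norm penalty for noncommuting estimates \cite{H}, the completion of a transfer function to a PR system by spectral factorization (compare \cite{UJ}), and Newman's geometric placement of nodes in rational approximation \cite{N}. The logarithm has the same origin as in the norm of the triangular projection \cite{KP}, with the truncation imposed here by causality.

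\section{Quantum Plant and Its Kalman Estimate}\label{sec:plant}

As in \cite{VP}, the plant has a vector $x$ of $n$ self-adjoint variables with $[x,x^\rT]=2i\Theta$, where $\det\Theta\ne0$, and an output $y$. They are governed by
\begin{equation}\label{plant}
 \rd x=Ax\rd t+B\rd w,\qquad \rd y=Cx\rd t+D\rd w,
\end{equation}
with $A$ Hurwitz and $DD^\rT=I$. The quantum Wiener process $w$ is in the vacuum state, and $\rd w\rd w^\rT=(I+iJ)\rd t$. Here, $J$ stands for $\bJ\otimes I$ of the appropriate order, or a direct sum of such matrices, where $\bJ:=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. The PR conditions are
\begin{equation}\label{PR}
 A\Theta+\Theta A^\rT+BJB^\rT=0,\qquad \Theta C^\rT+BJD^\rT=0.
\end{equation}
They imply that $x(t)$ commutes with the past of $y$, and that $y$ has the same commutators as $Dw$, specified by $\Delta:=DJD^\rT$; see \cite{JNP,AMPJM}. We assume that $C(i\lambda I-A)^{-1}B+D$ has full row rank for all $\lambda\in\mR$. This is automatic if $\det\Delta\ne0$. The plant is taken in its stationary regime $x(t)=\int_{-\infty}^t\re^{(t-\tau)A}B\rd w(\tau)$.

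Let $\psi$ be the product of the vacuum vector of $w$ and a state vector of an auxiliary system, which will contain the filter and its noises. A self-adjoint variable $X$ with finite second moment is identified with the vector $X\psi$, and we put
$$
 (X,Y):=\Re\langle X\psi,Y\psi\rangle,\qquad
 \sigma(X,Y):=\Im\langle X\psi,Y\psi\rangle,\qquad \|X\|:=\|X\psi\|.
$$
The same notation is used for arbitrary Hilbert space vectors and, entrywise, for columns of them, with $\|X\|^2:=\sum_j\|X_j\|^2$. Thus $2i\sigma(X,Y)$ is the mean commutator, and $|\sigma(X,Y)|\le\|X\|\|Y\|$. For matrices, $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ are the operator, trace and Frobenius norms. The norm $\|\cdot\|_{L^2}$ uses the Frobenius norm and the measure $\rd t$ in time or $\rd\lambda/2\pi$ in frequency.

The variables $w(f):=\int f^\rT\rd w$ with real square integrable $f$ satisfy
$$
 (w(f),w(g))=\int f^\rT g\,\rd t,\qquad \sigma(w(f),w(g))=(w(f),w(Jg)).
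$$
They form a closed complex subspace $\cW$, the one-particle space of $w$. Let $\cY_t\subset\cW$ be the closed real span of the increments of $y$ up to time $t\le\infty$. Then
\begin{equation}\label{nd}
 \sigma(x(t),Y)=0,\qquad Y\in\cY_t.
\end{equation}

Classical Kalman theory \cite{KSH} involves only the inner product $(\cdot,\cdot)$ and hence applies here. The Riccati equation
$$
 A\Pi+\Pi A^\rT+BB^\rT=LL^\rT,\qquad L:=\Pi C^\rT+BD^\rT,
$$
has a solution for which $A_0:=A-LC$ is Hurwitz. The orthogonal projection $\wh x(t)$ of $x(t)$ onto $\cY_t$ and the error $\wt x:=x-\wh x$ satisfy
$$
 \rd\wh x=A_0\wh x\rd t+L\rd y,\qquad
 \rd\wt x=A_0\wt x\rd t+B_0\rd w,\qquad B_0:=B-LD,
$$
and $(\wt x,\wt x^\rT)=\Pi$. The innovation $\rd\nu=C\wt x\rd t+D\rd w$ defines an isometry $f\mapsto\nu(f)$ from the real space $L^2(-\infty,t)$ onto $\cY_t$.

By (\ref{nd}), the matrix $\sigma(\wt x,x^\rT)=\Theta$ is nonsingular, so that $\Pi\succ0$. \emph{From now on, the plant coordinates are chosen so that $\Pi=I$.} Then
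\begin{equation}\label{diss}
 A_0+A_0^\rT=-B_0B_0^\rT,\qquad B_0D^\rT=-C^\rT.
\end{equation}
In particular, $\|\re^{tA_0}\|\le1$ for $t\ge0$. The results will involve two dimensionless parameters,
\begin{equation}\label{rk}
 \rho:=\|\Theta\|,\qquad
 \kappa:=2\|A_0\|\,\Big\|\int_0^\infty\re^{tA_0}\re^{tA_0^\rT}\rd t\Big\|\ge1.
\end{equation}
In the original coordinates, $\rho$ is the spectral radius of $\Pi^{-1}\Theta$. Hence, $\rho\le1$ means $\Pi+i\Theta\succcurlyeq0$, which is the criterion of \cite{WJD} for the absence of Gaussian steering of the plant by its past output. The condition number $\kappa$ compares the slowest and fastest time scales of the error.

Let $\wh\Theta:=\sigma(\wh x,\wh x^\rT)$, so that $A_0\wh\Theta+\wh\Theta A_0^\rT+L\Delta L^\rT=0$. The variance of $\wh x$ can be arbitrarily large. Its commutators, however, are controlled by the error alone, including those with the future output.

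\begin{lem}\label{lem:comm}
The error satisfies $\sigma(\wt x,\wt x^\rT)=\Theta+\wh\Theta$, and $\|\Theta+\wh\Theta\|\le1$. Furthermore, the least constant $\mu$ such that
\begin{equation}\label{mu}
 |\sigma(v^\rT\wh x(t),Y)|\le\mu|v|\,\|Y\|,\qquad v\in\mR^n,\quad t\in\mR,\quad Y\in\cY_\infty,
\end{equation}
does not exceed $1+\rho$.\hfill$\square$
\end{lem}

Lemma~\ref{lem:comm} is proved in Appendix~\ref{app:comm}.

\section{Coherent and Measurement-Based Filters}\label{sec:filters}

Let $Fx$ be the variables of interest, with $0\ne F\in\mR^{r\times n}$. By an \emph{estimate} we mean a process $z(t)$, $t\ge0$, of $r$ self-adjoint operators with two properties. First, its entries at time $t$ are affiliated with the von Neumann algebra generated by $\re^{iY}$, $Y\in\cY_t$, and all bounded operators of the auxiliary system. Second, $z(\cdot)\psi$ is locally square integrable. The cost of an estimate and the Kalman cost are
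$$
 \cE(z):=\liminf_{T\to\infty}\frac1T\int_0^T\|Fx(t)-z(t)\|^2\rd t,\qquad
 \EK:=\Tr(F\Pi F^\rT)=\|F\|_2^2.
$$

An estimate is \emph{measurement-based} if all the $z_j(t)$ commute with each other. After a unitary dilation, this describes any causal apparatus which receives $y$ and writes a classical record. The apparatus may be adaptive and non-Gaussian and may have unlimited quantum memory. The infimum of the cost over such estimates is denoted by $\cE_0$.

A \emph{coherent filter} with weight $\gamma>0$ is an estimate $z=\gamma\zeta$, where $\zeta$ is the drift of an output field $\eta$ which satisfies the nondemolition condition in the mean:
\begin{equation}\label{ND}
 \eta(t):=\int_0^t\zeta(\tau)\rd\tau+d\,\omega(t),\qquad
 \sigma(\zeta(t),\eta(\tau)^\rT)=0,\quad 0\le\tau\le t.
\end{equation}
Here, $\omega$ is a vacuum quantum Wiener process of the auxiliary system. The matrix $d$ satisfies $dd^\rT=I_r$ and is fixed, except that zero columns are appended to it when noise channels are added. This class includes Hudson--Parthasarathy systems \cite{P} with identity scattering matrix and arbitrary Hamiltonian and coupling operators, provided $\zeta$ is square integrable as above. The infimum of the cost over the class is denoted by $\cE_\gamma$.

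\begin{lem}\label{lem:dec}
Every estimate has a decomposition $z(t)=F\wh x(t)+z'(t)+z''(t)$, where the entries of $z'(t)$ belong to $\cY_t$ and those of $z''(t)$ are orthogonal to $\cW$. Consequently,
$$
 \|Fx(t)-z(t)\|^2=\EK+\|z'(t)\|^2+\|z''(t)\|^2.
$$
\hfill$\square$
\end{lem}

The proof is in Appendix~\ref{app:dec}. The linear coherent filters of \cite{VP} are given by
$$
 \rd\xi=a\xi\rd t+b\rd\omega+e\rd y,\qquad\zeta=c\xi,
$$
where $a$ is a Hurwitz matrix of even order $q$, and
\begin{equation}\label{fPR}
 a\vartheta+\vartheta a^\rT+e\Delta e^\rT+bJb^\rT=0,\qquad
 \vartheta c^\rT+bJd^\rT=0
\end{equation}
for a nonsingular real antisymmetric matrix $\vartheta$. Their cost is twice the CQF criterion of \cite{VP} with $G=\gamma I_r$. Its infimum over the filters of order $q$ is denoted by $\cE_\gamma^{(q)}$. Let $K:=\gamma c(i\lambda I-a)^{-1}e$ and $H:=\gamma c(i\lambda I-a)^{-1}b$ be the frequency responses from $y$ and $\omega$ to $z$.

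\begin{lem}\label{lem:real}
Every linear coherent filter satisfies
\begin{equation}\label{FD}
 K\Delta K^*+HJH^*+\gamma(U-U^*)=0,\qquad U:=HJd^\rT.
\end{equation}
Conversely, suppose a stable strictly proper real rational matrix $[K\ H]$ satisfies (\ref{FD}) and has McMillan degree at most $q$, with $q$ even. Then $\cE_\gamma^{(q)}$ does not exceed the cost of the estimate which it generates.\hfill$\square$
\end{lem}

Lemma~\ref{lem:real} is established in Appendix~\ref{app:real}.

\section{Optimal Cost and the Commutator Spectrum}\label{sec:value}

With a real antisymmetric matrix $Z$ we associate the function
\begin{equation}\label{chiZ}
 \chi_Z(t):=F\re^{tA_0}ZF^\rT\quad(t\ge0),\qquad \chi_Z(-t):=-\chi_Z(t)^\rT.
\end{equation}
The Kalman estimate has the commutator function $\sigma(F\wh x(t),(F\wh x(0))^\rT)=\chi_{\wh\Theta}(t)$. Its Fourier transform, multiplied by $i$, is the Hermitian matrix
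$$
 M(\lambda):=iFRL\Delta L^\rT R^*F^\rT=iF(R\wh\Theta+\wh\Theta R^*)F^\rT,\qquad
 R:=(i\lambda I-A_0)^{-1}.
$$
We call $M$ the \emph{commutator spectrum} and define
\begin{equation}\label{Psi}
 \Psi_\gamma:=\frac1{2\pi}\int_\mR\Tr\,h_\gamma(M(\lambda))\rd\lambda,\qquad
 h_\gamma(u):=\begin{cases}u^2/\gamma^2,&|u|<\gamma^2/2,\\ |u|-\gamma^2/4,&|u|\ge\gamma^2/2.\end{cases}
\end{equation}
In particular, $\Psi_0=\frac1{2\pi}\int\|M\|_1\rd\lambda$. The next lemma, proved in Appendix~\ref{app:test}, shows that no filter can remove these commutators cheaply.

\begin{lem}\label{lem:test}
Let $z$ be a coherent filter with weight $\gamma>0$, or a measurement-based estimate, in which case $\gamma:=0$. If $\cE(z)<\infty$, there are $\beta_1,\beta_2\ge0$ with $\beta_1^2+\beta_2^2=\cE(z)-\EK$ such that
\begin{equation}\label{test}
 \int_\mR\Tr(N^\rT\chi_{\wh\Theta})\rd t
 \le\beta_1^2+\beta_2^2+2\mu\sqrt{\EK}\,\beta_1+\sqrt2\,\gamma\|N\|_{L^2}\beta_2
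\end{equation}
for every square integrable $N:\mR\to\mR^{r\times r}$ which satisfies $N(-t)=-N(t)^\rT$ and whose Fourier transform has operator norm at most one.\hfill$\square$
\end{lem}

\begin{thm}\label{thm:value}
For every plant of Section~\ref{sec:plant} and every $\gamma\ge0$,
\begin{equation}\label{value}
 \max\Big\{\EK,\ \ \frac{\EK+\Psi_\gamma}{\max(3,2+\rho)},\ \
 \EK+\Psi_\gamma-8(1+\rho)\sqrt{\EK\Psi_\gamma}\Big\}
 \le\cE_\gamma\le\EK+\Psi_\gamma.
\end{equation}
The upper bound is approached by linear filters of finite order. Also, $\cE_\gamma^{(n)}\le\EK+\|M\|_{L^2}^2/\gamma^2$ for $\gamma>0$.\hfill$\square$
\end{thm}

The proof is given in Appendix~\ref{app:value}. If $\rho\le1$, the explicit quantity $\EK+\Psi_\gamma$ is thus within a factor of three of the optimum over linear and nonlinear filters. For bounded $\rho$, it is asymptotically exact both as $\Psi_\gamma/\EK\to0$ and as $\Psi_\gamma/\EK\to\infty$. For a commutative output, $M=0$, and (\ref{value}) returns the classical Kalman cost.

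\section{Worst-Case Advantage over Measurement}\label{sec:log}

At a single prescribed time, $F\wh x$ can be measured with the additional error $\|F\wh\Theta F^\rT\|_1\le(1+\rho)\EK$; see \cite{H}. For real-time operation, the corresponding quantity is $\Psi_0=\|\chi_{\wh\Theta}\|_{\rm A}$. Here, $\|f\|_{\rm A}$ denotes the integral of the trace norm of the Fourier transform of $f$ with respect to $\rd\lambda/2\pi$.

\begin{lem}\label{lem:log}
The functions (\ref{chiZ}) satisfy $\|\chi_Z\|_{\rm A}\le(5+\frac2\pi\ln\kappa)\|Z\|\EK$. Moreover, $\|\chi_{\Theta+\wh\Theta}\|_{\rm A}\le\EK$.\hfill$\square$
\end{lem}

The lemma is proved in Appendix~\ref{app:log}. We call the plant \emph{separable} if the joint state of $x(t)$ and the past output $\cY_t$ is a mixture of product states. For a fixed $\gamma>0$, let $\cG(\rho,\kappa)$ be the supremum of $\cE_0/\cE_\gamma$ over all $F$ and all plants of Section~\ref{sec:plant}, of any dimensions, with given parameters (\ref{rk}). Let $\cG_{\rm sep}(\kappa)$ be the analogous supremum over separable plants with a given $\kappa$.

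\begin{thm}\label{thm:log}
For all $\gamma>0$, $\rho>0$ and $\kappa\ge1$,
\begin{align}
\label{gen}
 1+\frac2\pi\rho\ln\kappa&<\cG(\rho,\kappa)\le2+5\rho+\frac2\pi\rho\ln\kappa,\\
\label{sep}
 1+\frac1\pi\ln\kappa&<\cG_{\rm sep}(\kappa)\le4+\frac1\pi\ln\kappa.
\end{align}
Both lower bounds are exceeded with two-mode plants, $F=I_4$ and linear filters of order four.\hfill$\square$
\end{thm}

The proof is provided in Appendix~\ref{app:thmlog}. By (\ref{sep}), entanglement between the plant and the field available to the filter is not needed for an unbounded advantage over all measurements. The plants used for the lower bounds have thermal outputs, with $\|\Delta\|$ small. For a vacuum output port, the example below has $\rho=1$ and gives $\frac1\pi\ln\kappa$ to leading order when $\gamma\to\infty$, which is half the coefficient in (\ref{gen}).

\section{Filter Order and Quantum Memory for a One-Mode Plant}\label{sec:order}

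The upper bound in (\ref{value}) uses quantum systems of unrestricted order. To see what happens when this resource is limited, let $0<\eps\le\re^{-2}$ and consider
\begin{equation}\label{cav}
\begin{aligned}
 \rd x_1&=-\eps x_1\rd t+\sqrt{2\eps}\,\rd w_3+\rd w_5,&\qquad \rd y_1&=x_1\rd t+\rd w_1,\\
 \rd x_2&=-\eps x_2\rd t+\sqrt{2\eps}\,\rd w_4-\rd w_2,&\qquad \rd y_2&=\rd w_2,
\end{aligned}
\end{equation}
with conjugate pairs $(w_1,w_2)$, $(w_3,w_4)$, $(w_5,w_6)$. This is a weakly damped oscillator with both quadratures probed, and with only one of the probes sent to the filter. It satisfies (\ref{PR}) with $\Theta=\Delta=\bJ$, and
$$
 \Pi=I_2,\quad L=\diag(1,-1),\quad A_0=-\diag(1+\eps,\eps),\quad\rho=1,\quad\kappa=1+1/\eps.
$$
We take $F=I_2$ and $\gamma=1$, which is the state estimation case $F=G=I$ of \cite{VP}.

A \emph{detector without quantum memory} divides the half-line $t>0$ into slots of some length $\delta\in(0,1]$. It applies an arbitrary positive operator-valued measure to the field in each slot, choosing it on the basis of earlier outcomes, and computes $z(t)$ from the outcomes available at time $t$. Let $\cE_{\rm det}$ be the infimum of the cost over such detectors. The signs $\lesssim$, $\gtrsim$, $\asymp$ will denote relations which hold up to positive absolute constant factors.

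\begin{thm}\label{thm:order}
For the plant (\ref{cav}) with $F=I_2$:

(a) both $\cE_1$ and $\cE_0$ are equal to $\frac2\pi\ln(1/\eps)+O(\sqrt{\ln(1/\eps)})$;

(b) $\cE_1^{(q)}\asymp q\,\eps^{-1/(2q-1)}$ for all even $q$ with $2\le q\le\ln(1/\eps)$;

(c) $\cE_{\rm det}\asymp\eps^{-1/3}$.\hfill$\square$
\end{thm}

The proof occupies Appendix~\ref{app:order}. By (b), $\cE_1^{(q)}/\cE_1^{(q+2)}\to\infty$ as $\eps\to0$ for every fixed $q$. Therefore, no filter order which depends only on the plant dimensions guarantees even a constant factor approximation in the CQF problem.

\appendix

\subsection{Proof of Lemma~\ref{lem:comm}}\label{app:comm}

By (\ref{nd}), $\sigma(x,\wh x^\rT)=0$, which gives the first identity. The norm bound follows from $\Pi=I$ and the Cauchy--Schwarz inequality. Next, write $Y=\nu(f)$. The variable $x(t)$ commutes with the past of $\nu$ and the future of $w$, and $\sigma(\wt x,x^\rT)=\Theta$. Hence,
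$$
 \sigma(Y,v^\rT x(t))=\int_t^\infty f(\tau)^\rT C\re^{(\tau-t)A_0}\Theta v\,\rd\tau.
$$
By (\ref{diss}), $C^\rT C\preccurlyeq-A_0-A_0^\rT$, so that $\int_0^\infty|C\re^{\tau A_0}u|^2\rd\tau\le|u|^2$ for all $u$. Therefore, $|\sigma(Y,v^\rT x(t))|\le\rho|v|\|Y\|$. Since $|\sigma(Y,v^\rT\wt x(t))|\le|v|\|Y\|$ and $\wh x=x-\wt x$, it follows that $\mu\le1+\rho$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:dec}}\label{app:dec}

The argument is the elementary part of the duality for Weyl algebras \cite{A}. Let $X$ be an entry of $z(t)$, and let $X'$ be its orthogonal projection onto $\cW$. Suppose $(Y,w(Jf))=0$ for all $Y\in\cY_t$. Then $\sigma(Y,w(f))=0$ for these $Y$, so that $\re^{i\alpha w(f)}$ commutes with $X$ for all real $\alpha$. Differentiation of
$$
 \langle X\psi,\re^{i\alpha w(f)}\psi\rangle=\langle\re^{-i\alpha w(f)}\psi,X\psi\rangle
$$
at $\alpha=0$ gives $0=\sigma(X,w(f))=\sigma(X',w(f))=(X',w(Jf))$. Since $J$ is invertible, $X'$ is orthogonal to the whole real orthogonal complement of $\cY_t$ in $\cW$. Thus $X'\in\cY_t$, which yields the decomposition. The norm identity follows because $\wt x(t)$ is orthogonal to $\cY_t$.\hfill$\blacksquare$

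\subsection{Proof of Lemma~\ref{lem:real}}\label{app:real}

For a realization with $a$ Hurwitz, define $\vartheta$ by the first equation in (\ref{fPR}). Substitution shows that the left-hand side of (\ref{FD}) equals $W-W^*$, where
$$
 W:=\gamma^2c(i\lambda I-a)^{-1}(\vartheta c^\rT+bJd^\rT).
$$
This proves the first assertion. For the converse, take a minimal realization. The stable strictly proper function $W$ equals its adjoint and hence vanishes. Observability then gives the second equation in (\ref{fPR}). Extend the realization to order $q$ by a diagonal block $-I$ in $a$ and zeros elsewhere.

It remains to make $\vartheta$ nonsingular. Fix a nonsingular antisymmetric $\vartheta'$, and replace $\vartheta$, $b$ with $\vartheta+\alpha\vartheta'$, $b+\alpha\vartheta'c^\rT dJ$. For small $\alpha>0$, the new $\vartheta$ is nonsingular and the second equation in (\ref{fPR}) still holds. The first equation acquires an antisymmetric residual $Z=O(\alpha)$. It is cancelled by new channels with the gain $b':=\sqrt\alpha\,[I\ \ Z/(2\alpha)]$, since $b'Jb'^\rT=-Z$. The cost changes by $O(\alpha)$.\hfill$\blacksquare$

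\subsection{Proof of Lemma~\ref{lem:test}}\label{app:test}

For processes $u$, $v$ on $[0,T]$, extended by zero, let $\|u\|_T^2:=\frac1T\int\|u(t)\|^2\rd t$ and
$$
 \cB(u,v):=\frac1T\iint\sum_{j,k}N_{jk}(t-\tau)\sigma(u_j(t),v_k(\tau))\rd\tau\rd t
 =\frac1T\int\sum_j\sigma(u_j(t),(N*v)_j(t))\rd t.
$$
The form $\cB$ is symmetric. By the Plancherel theorem, convolution with $N$ is a contraction, so that $|\cB(u,v)|\le\|u\|_T\|v\|_T$. Since $N$ is real, $N*z'$ has entries in $\cY_\infty$, and (\ref{mu}) gives $|\cB(F\wh x,z')|\le\mu\sqrt{\EK}\|z'\|_T$. The cross terms with $z''$ vanish because $\cW$ is a complex subspace. Hence,
\begin{equation}\label{B}
 \cB(F\wh x,F\wh x)\le\cB(z,z)+\|z'\|_T^2+\|z''\|_T^2+2\mu\sqrt{\EK}\|z'\|_T.
\end{equation}

For a measurement-based estimate, $\cB(z,z)=0$. For a coherent filter and real $f\in L^2(0,t)$, the vector $\omega(d^\rT f)$ has norm $\|f\|_{L^2}$ and is orthogonal to $\cW$. Therefore, (\ref{ND}) implies
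$$
 \Big|\int_0^t\sigma(z_j(t),z(\tau)^\rT)f(\tau)\rd\tau\Big|
 =\gamma|\sigma(z_j(t),\omega(d^\rT f))|\le\gamma\|z_j''(t)\|\|f\|_{L^2}.
$$
By symmetry, $\cB(z,z)$ is twice the contribution of the region $\tau<t$, and half of $\|N\|_{L^2}^2$ comes from positive times. Taking for $f$ the $j$th row of $N(t-\cdot)$ and summing over $j$, we obtain $|\cB(z,z)|\le\sqrt2\gamma\|N\|_{L^2}\|z''\|_T$.

Now let $T\to\infty$ along a sequence which realizes $\cE(z)$ and on which $\|z'\|_T\to\beta_1$ and $\|z''\|_T\to\beta_2$. The left-hand side of (\ref{B}) equals $\int(1-|t|/T)_+\Tr(N^\rT\chi_{\wh\Theta})\rd t$ and converges to that of (\ref{test}).\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:value}}\label{app:value}

\emph{Upper bounds.} Call a Hermitian matrix function $V$ even or odd if $V(-\lambda)=\overline{V(\lambda)}$ or $V(-\lambda)=-\overline{V(\lambda)}$, respectively. The function $M$ is odd. Suppose $V$ is odd, $S$ is even, both are rational, have no real poles and are $O(\lambda^{-2})$, and $S+V-M\succcurlyeq0$. If $\gamma=0$, take $V=0$ and omit the terms involving it.

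Partial fractions give $iV=\gamma(U-U^*)$, where $U$ is stable, strictly proper and real rational in $i\lambda$. Here, $\|U\|_{L^2}^2=\|V\|_{L^2}^2/(2\gamma^2)$. Put
$$
 H_1:=UdJ^\rT,\qquad H_2:=H_1\Sigma,
$$
where $\Sigma$ changes the sign of one noise in each conjugate pair. Then $H_1Jd^\rT=U$ and $H_1JH_1^*+H_2JH_2^*=0$. Spectral factorization \cite{RR} gives $S+V-M=\Phi\Phi^*$ with a stable strictly proper rational $\Phi$. Write $\Phi=\Phi_1+i\Phi_2$, where $\Phi_1$, $\Phi_2$ have real coefficients, and let $H_3:=[\Phi_1\ \ {-\Phi_2}]$. Then
\begin{equation}\label{fact}
 H_3(I+iJ)H_3^*=\Phi\Phi^*.
\end{equation}
Separation of the even and odd parts yields $H_3H_3^*=S$ and $iH_3JH_3^*=V-M$. Assign $H_2$, $H_3$ to new noise channels. The pair $K:=FRL$, $H:=[H_1\ H_2\ H_3]$ then satisfies (\ref{FD}), and its cost is
\begin{equation}\label{cost}
 \EK+\|V\|_{L^2}^2/\gamma^2+\frac1{2\pi}\int\Tr S\,\rd\lambda.
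\end{equation}
For $\gamma>0$, Lemma~\ref{lem:real} applies. For $\gamma=0$, (\ref{FD}) says that the commutator function of the resulting stationary linear estimate vanishes, so this estimate is measurement-based.

Let $V_0$ be obtained by truncating the eigenvalues of $M$ to $[-\gamma^2/2,\gamma^2/2]$, and let $S_0:=|M-V_0|$. For these functions, (\ref{cost}) equals $\EK+\Psi_\gamma$. Both $(1+\lambda^2)V_0$ and $(1+\lambda^2)S_0$ are continuous on $\mR\cup\{\infty\}$. By the Weierstrass theorem, they can be approximated uniformly, within any $\alpha>0$ and with their symmetries preserved, by Laurent polynomials in $(1+i\lambda)/(1-i\lambda)$. Add $2\alpha I$ to the second approximant and divide both by $1+\lambda^2$. This gives admissible $V$, $S$ whose cost tends to $\EK+\Psi_\gamma$ as $\alpha\to0$.

The choice $V=M$, $S=0$ leads to $U=-FR\wh\Theta F^\rT/\gamma$. In this case, $[K\ H]$ has degree at most $n$, which proves the bound on $\cE_\gamma^{(n)}$.

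\emph{Lower bounds.} The first one follows from Lemma~\ref{lem:dec}. For $\gamma>0$, let $N$ have the Fourier transform $-ih_\gamma'(M)$. This kernel is admissible in Lemma~\ref{lem:test}, because $h_\gamma'$ is odd and $|h_\gamma'(u)|=\min(1,2|u|/\gamma^2)$. Put $\theta:=\gamma\|N\|_{L^2}$. The identity $uh_\gamma'(u)=h_\gamma(u)+\gamma^2h_\gamma'(u)^2/4$ turns (\ref{test}) into
\begin{equation}\label{key}
 \Psi_\gamma\le\beta_1^2+\beta_2^2+2\mu\sqrt{\EK}\,\beta_1+\sqrt2\,\theta\beta_2-\theta^2/4.
\end{equation}
For $\gamma=0$, use the same kernels with an auxiliary parameter tending to zero. This gives (\ref{key}) with $\theta:=0$. Since $\sqrt2\theta\beta_2-\theta^2/4\le2\beta_2^2$,
$$
 \EK+\Psi_\gamma\le(1+\mu)(\EK+\beta_1^2)+3\beta_2^2\le\max(3,2+\rho)\cE(z),
$$
which is the second bound.

For the third, we estimate $\theta$ by a matrix version of the classical weak-type argument for conjugate functions. For $t>0$ and a matrix $X$ with singular values $s_j$, let
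$$
 \cN_t(X):=\sum_j\min(1,s_j^2/t^2)=\min_{X=X_1+X_2}\big({\rm rank}\,X_1+\|X_2\|_2^2/t^2\big).
$$
The second expression shows that $\cN_{2t}(X-X^*)\le2\cN_t(X)$, and that $\cN_t$ does not increase on passing to a submatrix. Stack $(1+\rho)^{1/2}F$ and $(1+\rho)^{-1/2}F\wh\Theta^\rT$ into a matrix $E$. Then $\|E\|_2^2\le2(1+\rho)\EK$, and $FR\wh\Theta F^\rT$ is a block of $P:=ERE^\rT$. By (\ref{diss}), $P+P^*\succcurlyeq0$, and so
$$
 \cN_{2t}(M)\le2\cN_t(P)\le2\log_2\det(I+P^*P/t^2)\le2\log_2|\det(I+P/t)|^2.
$$
The last determinant is the ratio of the characteristic polynomials of $A_0-E^\rT E/t$ and $A_0$ at $i\lambda$. Neither has roots in the open right half-plane. Bode's integral formula therefore gives
$$
 \frac1{2\pi}\int\ln|\det(I+P/t)|^2\rd\lambda=\Tr A_0-\Tr(A_0-E^\rT E/t)=\|E\|_2^2/t.
$$
With $t=\gamma^2/4$, it follows that $\theta^2=\frac{\gamma^2}{2\pi}\int\cN_{2t}(M)\rd\lambda\le24(1+\rho)\EK$. Put $\beta^2:=\cE(z)-\EK$. By (\ref{key}) and the Cauchy--Schwarz inequality, $\Psi_\gamma\le\beta^2+8(1+\rho)\sqrt{\EK}\,\beta$. This implies the third bound if $\beta^2\le\Psi_\gamma$, and otherwise that bound is immediate.\hfill$\blacksquare$

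\subsection{Proof of Lemma~\ref{lem:log}}\label{app:log}

The function $\chi_{\Theta+\wh\Theta}$ is the commutator function of $F\wt x$. Its Fourier transform $FRB_0JB_0^\rT R^*F^\rT$ has trace norm at most $\|FRB_0\|_2^2$, and $\|FRB_0\|_{L^2}^2=\EK$. This proves the second assertion.

For the first, let $\|Z\|=\|F\|_2=1$. Put $\alpha:=\|A_0\|$, $\beta:=\alpha/\kappa$ and $R_u:=((i\lambda+u)I-A_0)^{-1}$, and split $\chi_Z$ according to
$$
 1=\re^{-\alpha|t|}+(\re^{-\beta|t|}-\re^{-\alpha|t|})+(1-\re^{-\beta|t|}).
$$
The first part has the Fourier transform $FR_\alpha(2\alpha Z-A_0Z-ZA_0^\rT)R_\alpha^*F^\rT$. Its norm is at most $4\alpha\|FR_\alpha\|_{L^2}^2\le2$.

The restriction of the third part to $t>0$ has the transform $\beta FRR_\beta ZF^\rT$. Both $\|FR\|_{L^2}^2$ and $\|R_\beta ZF^\rT\|_{L^2}^2$ are at most $1/(2\beta)$, by (\ref{rk}) and (\ref{diss}), respectively. The norm of this restriction is therefore at most $1/2$.

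For the second part, let $\cR(t):=(\wt x(t),\wt x(0)^\rT)$. This function equals $\re^{tA_0}$ for $t\ge0$ and has the transform $RB_0B_0^\rT R^*$. Hence, $\|F\cR ZF^\rT\|_{\rm A}\le1$ by the Cauchy--Schwarz inequality. The restriction of the second part to $t>0$ is $\phi F\cR ZF^\rT$, where $\phi(t):=(\re^{-\beta t}-\re^{-\alpha t})1_{t>0}$. The transform of $\phi$ is bounded in modulus by $\min(1/\beta,1/|\lambda|,\alpha/\lambda^2)$, so that $\|\phi\|_{\rm A}\le(2+\ln\kappa)/\pi$. Since products become convolutions, the same bound holds for $\phi F\cR ZF^\rT$.

The restrictions to $t<0$ have the same norms by (\ref{chiZ}). The total is at most $3+\frac2\pi(2+\ln\kappa)<5+\frac2\pi\ln\kappa$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:log}}\label{app:thmlog}

\emph{Upper bounds.} By Theorem~\ref{thm:value}, $\cE_0/\cE_\gamma\le1+\|\chi_{\wh\Theta}\|_{\rm A}/\EK$. Applying Lemma~\ref{lem:log} to $\wh\Theta=(\wh\Theta+\Theta)-\Theta$ gives the upper bound in (\ref{gen}).

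For a separable plant, the real covariance matrix $P$ of $(x,\wh x)$ dominates an average of covariance matrices of product states. It therefore satisfies the partial transposition condition $P+i\,\diag(-\Theta,\wh\Theta)\succcurlyeq0$; see \cite{S,WW}. Multiplying by $[I\ \ {-I}]$ and its transpose gives $I+i(\wh\Theta-\Theta)\succcurlyeq0$, so that $\|\wh\Theta-\Theta\|\le1$. The upper bound in (\ref{sep}) now follows from Lemma~\ref{lem:log} and $\wh\Theta=\frac12(\wh\Theta+\Theta)+\frac12(\wh\Theta-\Theta)$.

\emph{Extremal plants.} Let $\Omega:=\sqrt{\kappa^2-1}$, $A_1:=-I_2+\Omega\bJ$, $F:=I_4$, and
$$
 A:=\diag(A_1,A_1^\rT),\qquad\Theta:=\rho\,\bJ\otimes I_2,\qquad\Xi:=A\Theta+\Theta A^\rT.
$$
For large $\ell$, the antisymmetric matrix
$$
 Z:=\begin{bmatrix}\Xi/\ell^2&-\Xi/(\sqrt2\ell)\\-\Xi/(\sqrt2\ell)&0\end{bmatrix}
$$
is a contraction. By (\ref{fact}), applied to the constant matrix $\Phi=(I+iZ)^{1/2}$, there is a real matrix $O$ with $OO^\rT=I_8$ and $OJO^\rT=Z$. Put
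$$
 B:=[\ell I_4\ \ \sqrt2I_4]O,\qquad C:=0,\qquad D:=[I_4\ \ 0]O.
$$
Then $BJB^\rT=-\Xi$ and $BJD^\rT=0$, so that (\ref{PR}) holds. Furthermore, $\Pi=I$, $L=\ell I$, $A_0=A$, $\Delta=\Xi/\ell^2$ and $\wh\Theta=-\Theta$. The parameters (\ref{rk}) have the prescribed values. Since $\nu=y$, we have $|\sigma(Y,Y')|\le\|\Delta\|\|Y\|\|Y'\|$ on $\cY_\infty$. Together with $\|v^\rT\wh x\|^2=\ell^2|v|^2/2$, this gives $\mu=O(1/\ell)$.

The diagonal blocks of $M$ vanish, and its upper off-diagonal block is $2i\rho A_1(\lambda^2I+A_1^2)^{-1}$. All four singular values of $M$ are therefore equal. The substitution $\lambda=\kappa\tan(\varphi/2)$ yields
\begin{align*}
 \frac{\Psi_0}{\EK}&=\frac\rho{2\pi}\int_\mR\frac{2\kappa\,\rd\lambda}{\sqrt{(\lambda^2+\kappa^2)^2-4\Omega^2\lambda^2}}
 =\frac{2\rho}\pi\int_0^{\pi/2}\frac{\rd\varphi}{\sqrt{\cos^2\varphi+\kappa^{-2}\sin^2\varphi}}\\
 &\ge\frac{2\rho}\pi\int_0^{\pi/2}\frac{\rd u}{\sqrt{u^2+\kappa^{-2}}}\ge\frac{2\rho}\pi\ln(\pi\kappa).
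\end{align*}
Since $\Psi_0$ does not depend on $\ell$ and $\mu\to0$, (\ref{key}) and (\ref{value}) show that $\cE_0\to\EK+\Psi_0$ as $\ell\to\infty$.

Now fix a large $\ell$ and speed up the plant by $(A,B,C)\mapsto(kA,\sqrt kB,\sqrt kC)$. This preserves $\rho$, $\kappa$, $\EK$, $\cE_0$ and separability, and divides $\|M\|_{L^2}^2$ by $k$. By Theorem~\ref{thm:value}, $\cE_\gamma^{(4)}\to\EK$ as $k\to\infty$. This proves the lower bound in (\ref{gen}). The one in (\ref{sep}) follows by letting $\rho\uparrow1/2$, once the plant is shown to be separable for $\rho<1/2$ and large $\ell$.

\emph{Separability.} Write $Y\in\cY_0$ as $Y=u^\rT\wh x(0)+Y^\perp$, with $Y^\perp$ orthogonal to $\wh x(0)$ in the sense of $(\cdot,\cdot)$. Then
$$
 \|v^\rT x(0)+Y\|^2=\rho|v|^2+Q_1(Y)+Q_2(u,v),
$$
where
$$
 Q_1(Y):=\tfrac12|u|^2+\|Y^\perp\|^2,\qquad
 Q_2(u,v):=(1-\rho)|v|^2+\tfrac12\ell^2|u+v|^2-\tfrac12|u|^2.
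$$
Since $1-\rho>1/2$, the form $Q_2$ is nonnegative for large $\ell$. Also,
$$
 |\sigma(Y,Y')|\le
 \left\|\begin{bmatrix}2\rho&\sqrt2\mu\\\sqrt2\mu&\|\Delta\|\end{bmatrix}\right\|\sqrt{Q_1(Y)Q_1(Y')},
$$
and the matrix norm tends to $2\rho<1$. For large $\ell$, this is the uncertainty relation which makes $\re^{-Q_1/2}$ the characteristic functional of a Gaussian state of the past output \cite{H}. Likewise, $\re^{-\rho|v|^2/2}$ defines a state of the plant, and $\re^{-Q_2/2}$ defines a classical Gaussian vector in $\mR^8$. The joint state is thus a product state subjected to random local displacements, and hence is separable.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:order}}\label{app:order}

\emph{Part (a).} Here $\EK=2$, and the eigenvalues of $M$ are $\pm|(i\lambda+\eps)(i\lambda+1+\eps)|^{-1}$. The frequencies $|\lambda|>1$ contribute $O(1)$ to (\ref{Psi}), and $0\le h_0-h_1\le1/4$. Hence, both $\Psi_0$ and $\Psi_1$ equal $\frac2\pi\ln(1/\eps)+O(1)$, and Theorem~\ref{thm:value} applies.

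\emph{Upper bounds in (b), (c).} Let $\theta:=\eps^{-1/(2q-1)}\ge\sqrt\re$ and $c_j:=\eps\theta^{2j}$, so that $c_{q-1}=1/\theta$. With $s=i\lambda$, put
\begin{gather*}
 \phi(s):=\theta\prod_{j=1}^{q/2-1}\frac{s-c_{2j}}{s+c_{2j-1}},\qquad
 K:=\diag\Big(\frac1{1+\theta s},\frac{-1}{s+\eps}\Big),\\
 H:=K\,\diag\Big(\phi(s),\frac{-1}{\phi(-s)}\Big),
\end{gather*}
where $H$ acts on a new conjugate pair of noises. Then $U=0$, (\ref{FD}) holds, and $[K\ H]$ is stable of degree at most $q$. The noise $w_2$ cancels in the error, and the other plant noises contribute $O(\theta)$ to the cost.

Replace each factor $\lambda^2+c_j^2$ in $|H_{11}|^2$, $|H_{22}|^2$ with $\max(\lambda,c_j)^2$. This changes them by a bounded factor, because the $c_j$ form a geometric progression with ratio at least $\re$. It follows that
$$
 \lambda\|H(\lambda)\|_2^2\lesssim\theta\sum_{j=0}^{q-1}\min(\lambda/c_j,c_j/\lambda),\qquad\lambda>0.
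$$
The odd $j$ account for the peaks of $\lambda|H_{11}|^2$, and the even $j$ for those of $\lambda|H_{22}|^2$. The cost is therefore $O(q\theta)$, and Lemma~\ref{lem:real} gives the upper bound in (b).

For $q=2$, this estimate is computed from the commuting signals $y_1+\theta\omega_1$ and $y_2-\omega_2/\theta$, which can be recorded slot by slot. Holding it constant within each slot changes the root mean square error by $O(1)$. This gives the upper bound in (c).

\emph{Lower bound in (b).} Consider a linear coherent filter of order $q$. Let $Z(\lambda)$ be the frequency response from all the noises to $x-z$. Put $S:=\|Z\|_2^2$ and $p:=i\lambda+\eps$; the cost is $\cE=\|Z\|_{L^2}^2$. The columns of $Z$ for $w_5$ and $w_2$ show that
\begin{equation}\label{cols}
 |K_{11}-1|,\ |K_{21}|,\ |pK_{12}|,\ |pK_{22}+1|\le|p|\sqrt S.
\end{equation}
Since $\|U\|_2\le\|H\|_2\le\sqrt S$, the $(1,2)$ entry of (\ref{FD}) gives
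$$
 1-2|p|\sqrt S\le|p|\,|K_{11}\overline{K_{22}}-K_{12}\overline{K_{21}}|\le|p|(S/2+\sqrt{2S}).
$$
For $\eps\le\lambda\le1$, we have $|p|\le\sqrt2\lambda$, whence $1\le(2+2\sqrt2)\sqrt{\lambda S}+\lambda S/\sqrt2$. Therefore,
\begin{equation}\label{floor}
 S(\lambda)\ge\frac1{30\lambda},\qquad\eps\le\lambda\le1.
\end{equation}

The strictly proper rational functions of $i\lambda$ with a given Hurwitz denominator form a subspace of $L^2$. Its reproducing kernel is $k(\lambda,\lambda')=(1-{\sf b}(\lambda)\overline{{\sf b}(\lambda')})/(i(\lambda-\lambda'))$, where ${\sf b}$ is the corresponding Blaschke product. In terms of the roots $s_l$ of the denominator,
\begin{equation}\label{kern}
 |k(\lambda,\lambda')|\le\frac2{|\lambda-\lambda'|},\qquad
 k(\lambda,\lambda)=\sum_l\frac{2|\Re s_l|}{|i\lambda-s_l|^2}.
\end{equation}

We may assume $\cE\le1/(16\eps)$, since $q\theta\le1/\eps$. By (\ref{cols}), $\|K_{22}+1/p\|_{L^2}^2\le\cE$. Also, $\|1/p\|_{L^2}^2=1/(2\eps)$, half of which comes from $|\lambda|\le\eps$. By the triangle inequality, at least $1/16$ of $\|K_{22}\|_{L^2}^2$ comes from this band. If all eigenvalues of $a$ had moduli above $41q\eps$, then (\ref{kern}) would bound this fraction by $8/(41\pi)<1/16$. Thus, of the $q+1$ roots of the common denominator $(s+\eps)\det(sI-a)$ of $Z$, at most $q-1$ have moduli above $41q\eps$.

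Mark the point $-\ell:=\ln(41q\eps)$ and all the points $\ln|s_l|>-\ell$. They divide $(-\ell,\infty)$ into at most $q-1$ bounded gaps and one unbounded gap. In each gap which meets $(-\ell,0]$, choose a point $u_j\le0$ with the largest distance $r_j$ from the marked set. The part of the gap within $(-\ell,0]$ has length at most $2r_j$, or at most $r_j$ if the gap is unbounded. These weights $2$ and $1$ add up to at most $2q-1$. Jensen's inequality for the function $(\re^{u/2}-\sqrt\re)_+$ therefore gives
\begin{equation}\label{jensen}
 2\sum_{j:\,r_j\ge1}\re^{r_j/2}\ge(2q-1)\big(\re^{\ell/(4q-2)}-\sqrt\re\big)_+.
\end{equation}

Retain only the indices with $r_j\ge1$. The intervals $I_j:=(u_j-r_j,u_j+r_j)$ are disjoint, have length at least two, and contain none of the points $\ln|s_l|$. Put $\lambda_j:=\re^{u_j}$ and $g_{jm}:=\sqrt{\lambda_j\lambda_m}\,\re^{(r_j+r_m)/2}k(\lambda_j,\lambda_m)$. By (\ref{kern}),
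$$
 g_{jj}\lesssim\sum_l\re^{-\dist(\ln|s_l|,I_j)},\qquad
 |g_{jm}|\lesssim\re^{-\dist(I_j,I_m)/2}\quad(j\ne m).
$$
Summing geometric series gives $\sum_{j,m}|g_{jm}|\lesssim q$. Now take the inner product of $Z$ with
$$
 \sum_j\sqrt{\lambda_j}\,\re^{r_j/2}k(\cdot,\lambda_j)Z(\lambda_j)/\|Z(\lambda_j)\|_2.
$$
By (\ref{floor}) and the Cauchy--Schwarz inequality, $\sum_j\re^{r_j/2}\lesssim\sqrt{q\cE}$. If $\ell\ge4q-2$, then (\ref{jensen}) yields $\cE\gtrsim q\re^{\ell/(2q-1)}\asymp q\theta$. Otherwise $\theta\lesssim1$, and integration of (\ref{floor}) gives $\cE\gtrsim\ln(1/\eps)\ge q\gtrsim q\theta$.

\emph{Lower bound in (c).} The path of $x_1$ commutes with itself and with the whole of $y$. Let $\cC$ be the real Hilbert space of square integrable functions of this path and of the detector outcomes. The form $\sigma$ vanishes on $\cC$. Let $\Gamma(f)$ be the projection of $w_1(f)$ onto $\cC$ with respect to $(\cdot,\cdot)$, so that $\|\Gamma(f)\|\le\|f\|_{L^2}$.

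For bounded $X\in\cC$, the number $(w_1(f),X)$ is the derivative at $\alpha=0$ of the mean of $X$ when $w_1$ is given the drift $\alpha f$. Conditionally on the path of $x_1$, the fields in different slots are in a product of coherent states. If $f$ is supported in the $k$th slot, the drift therefore changes only the conditional law of the $k$th outcome. Hence, $(w_1(f),X)=(w_1(f),X_k-X_{k-1})$, where $X_k$ is the conditional mean of $X$ given the path and the first $k$ outcomes. Thus $\Gamma(f)$ is a martingale difference, and $\Gamma$ maps functions supported in different slots to orthogonal vectors. It vanishes on functions supported at negative times.

Let $f_k(\tau):=\re^{\eps(\tau-k\delta)}$ on the slot $((k-1)\delta,k\delta]$, with $f_k=0$ elsewhere. Put $\iota_k:=\|\Gamma(f_k)\|^2$ and $V_j(t):=\|x_j(t)-z_j(t)\|^2$. In the vacuum state, $w_2(f)\psi=iw_1(f)\psi$. Since $z_2(u)\in\cC$, this gives
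$$
 \|\Gamma(f)\|^2=\sigma(\Gamma(f),w_2(f)+z_2(u))\le\|\Gamma(f)\|\,\|w_2(f)+z_2(u)\|.
$$
For $f(\tau):=\re^{\eps(\tau-u)}1_{\tau\le u}$, we have $x_2(u)=\sqrt{2\eps}\,w_4(f)-w_2(f)$, where the first term has norm one. By orthogonality across slots,
\begin{equation}\label{disturb}
 \sum_{k\delta\le u}\re^{-2\eps(u-k\delta)}\iota_k\le\big(1+\sqrt{V_2(u)}\big)^2.
\end{equation}

The opposite estimate is of van Trees type \cite{VT}. Let $T:=\eps^{-1/3}$, $t\ge T$ and $g(\tau):=\re^{\eps(\tau-t)}(1-|\tau-t|/T)_+$. The variable $W:=w_5(\dot g+\eps g)-w_1(g)$ satisfies $(W,x_1(\tau))=g(\tau)$ and is therefore orthogonal to $\cY_\infty$. By Lemma~\ref{lem:dec}, $(W,z_1(t))=0$. Since $x_1(t)-z_1(t)\in\cC$,
$$
 1=(W,x_1(t)-z_1(t))\le\big(\|\dot g+\eps g\|_{L^2}+\|\Gamma(g)\|\big)\sqrt{V_1(t)}.
$$
Both $\dot g+\eps g$ and $g-\sum_kg(k\delta)f_k$ have norm $O(T^{-1/2})$, because $\delta\le1$. Hence,
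$$
 1/V_1(t)\lesssim1/T+\sum_{|k\delta-t|<T}\iota_k.
$$
For $u\ge3/\eps$, let $\overline V_1(u)$ be the mean of $V_1$ over $[u-2/\eps,u-1/\eps]$. Averaging the last inequality over this interval, and using Jensen's inequality, (\ref{disturb}) and $\eps T=T^{-2}$, we obtain
$$
 1/\overline V_1(u)\lesssim1/T+V_2(u)/T^2.
$$
Thus $\overline V_1(u)+V_2(u)\gtrsim T$. Averaging over $u$ gives $\cE(z)\gtrsim\eps^{-1/3}$.\hfill$\blacksquare$

\end{document}
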